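\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\X}{\mathbb{X}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\GL}{\mathrm{GL}}
\newcommand*{\SL}{\mathrm{SL}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\di}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}

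\begin{document}

\title{Bounds on Lyapunov exponents via a chain rule:\\ short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sutter, Fawzi, and Renner stated an upper bound for the maximal and a lower bound for the minimal Lyapunov exponent of independent random $d\times d$ matrices with a finite logarithmic moment. Their theorem cannot be proved in full: we show that the lower bound is false for every $d\geq 2$, for products of every length and also asymptotically. We derive the upper bound exactly as stated, and two corrected lower bounds for invertible matrices, from one identity that needs only Fubini's theorem. Started from a random direction, the same identity gives their rank-one upper bound without ergodic theory or continuity of Lyapunov exponents. This proof requires neither invertibility, compact support, nor identical distributions, and it yields the optimal error term for finite products.
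\end{abstract}

\section{Introduction} \label{sec_intro}
The growth of a long product of random matrices is measured by its Lyapunov exponents. Since these are rarely known exactly, one looks for estimates that involve one factor at a time.

Let $L_1,\ldots,L_n$ be independent random matrices on $\C^{d\times d}$ with
\begin{align} \label{eq_moment}
\E\log^+\sigma_1(L_i)<\infty \quad\text{for all } i\in[n]:=\{1,\ldots,n\}\,,
\end{align}
where $\sigma_1\geq\ldots\geq\sigma_d$ are the singular values. The \emph{non-asymptotic Lyapunov exponents} are
\begin{align}
\gamma_{k,n}:=\frac1n\,\E\log\sigma_k(L_1\cdots L_n)\in[-\infty,\infty)\,.
\end{align}
For an independent and identically distributed (i.i.d.) sequence they converge as $n\to\infty$ to the usual exponents $\gamma_k$.

Protasov and Jungers~\cite{PJ13} bounded $\gamma_1$ by the best and the worst expected growth in a single step. Sutter, Fawzi, and Renner~\cite{SFR21} gave bounds of this type that respect the algebraic structure of the factors. Their main theorem~\cite[Theorem~3.1]{SFR21} makes two assertions.\footnote{Numbers of statements and equations in~\cite{PJ13,SFR21} refer to the arXiv versions. We write $\sup$ and $\inf$ where~\cite{SFR21} has $\max$ and $\min$. The extrema need not be attained, as already happens in~\cite[Example~4.2]{SFR21}.} If the $L_i$ take values in a semigroup $\cS$, and $\X_{\cS}$ is the set of matrices $Y^\dagger Y/\tr Y^\dagger Y$ with $Y\in\cS$, then
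\begin{align} \label{eq_U}
2\gamma_{1,n}\leq\frac1n\,\E\log\tr L_1L_1^\dagger+\frac1n\sum_{i=2}^n\sup_{X\in\X_{\cS}}\E\log\tr XL_iL_i^\dagger\,. \tag{U}
\end{align}
If they take values in a group $\cG\leq\GL(d,\C)$, it is further asserted that
\begin{align} \label{eq_L}
2\gamma_{d,n}\geq\frac1n\sum_{i=1}^n\inf_{X\in\X_{\cG}}\E\log\tr XL_iL_i^\dagger-\frac{\log d}{n}\,. \tag{L}
\end{align}
A second version~\cite[Corollary~3.4]{SFR21} concerns the limit $n\to\infty$ for i.i.d.~matrices with compact support in $\GL(d,\C)$, and lets $X$ range over the rank-one projectors. The upper bound in that version has the most demanding proof in~\cite{SFR21}.

\paragraph{Result.} We do not prove the theorem of~\cite{SFR21} in full, because~\eqref{eq_L} is false. For independent matrices satisfying~\eqref{eq_moment} we show the following.
\begin{enumerate}
\item Inequality~\eqref{eq_U} holds as stated, and follows at once from a chain rule for the norm of a product (Theorem~\ref{thm_main}).
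\item Inequality~\eqref{eq_L} fails for every $d\geq2$ and every $n$, and so do its asymptotic and rank-one versions. For $d=2$, four matrices of determinant one suffice (Proposition~\ref{prop_false}).
\item For matrices on a group, \eqref{eq_L} can be repaired in two ways. Its right-hand side is a lower bound for $2\gamma_{1,n}$, even without the term $-\frac{\log d}{n}$. To bound $2\gamma_{d,n}$ one replaces $\tr XL_iL_i^\dagger$ by $1/\tr X(L_iL_i^\dagger)^{-1}$ and $\cG$ by the group of its adjoints (Theorem~\ref{thm_main}).
\item The rank-one upper bound holds for every $n$, with no further assumption, up to the optimal error term $\frac1n\sum_{j=1}^{d-1}\frac1j$ (Theorem~\ref{thm_rank1}).
\end{enumerate}

\paragraph{What is simpler.} All our bounds come from one identity, Lemma~\ref{lem_chain}, by a choice of starting point. For~\eqref{eq_U} this shortens the telescoping argument of~\cite{PJ13,SFR21}, but the underlying idea is theirs. The larger gain concerns the rank-one bound. Its proof in~\cite{SFR21} shows that the normalized product becomes nearly rank-one, which uses Kingman's theorem, a criterion for simplicity of the Lyapunov spectrum, and the Avila--Eskin--Viana continuity theorem. We multiply the product by a random rank-one projector, so that its rank is at most one from the start.

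\paragraph{Structure.} Section~\ref{sec_prelim} fixes the notation and evaluates one integral. Section~\ref{sec_main} contains the statements, their proofs, and a comparison with earlier work. Section~\ref{sec_examples} shows that the rank-one error term is optimal and revisits two examples of~\cite{SFR21}.

\section{Preliminaries} \label{sec_prelim}
\subsection{Notation}
We write $\norm{Y}:=(\tr Y^\dagger Y)^{1/2}$ for the Frobenius norm, so that $\sigma_1(Y)^2\leq\norm{Y}^2\leq d\,\sigma_1(Y)^2$. A \emph{density matrix} is a positive semidefinite matrix of trace one. For $Y\in\C^{d\times d}$ let
\begin{align}
X(Y):=Y^\dagger Y/\norm{Y}^2 \quad\text{if } Y\neq0\,, \qquad\text{and}\qquad X(0):=0\,.
\end{align}
Thus $\X_{\cS}=\{X(Y):Y\in\cS\}$, with the same convention at zero as in~\cite{SFR21}. The set of rank-one orthogonal projectors is denoted by $\X'$. For a group $\cG$ we let $\cG^\dagger:=\{Y^\dagger:Y\in\cG\}$, which is again a group.

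We set $\log0:=-\infty$ and abbreviate
\begin{align}
P_n:=L_1\cdots L_n \qquad\text{and}\qquad f_i(X):=\E\log\tr XL_iL_i^\dagger\,,
\end{align}
where $X$ is a fixed density matrix or zero. For all such $X$,
\begin{align} \label{eq_dominated}
\log\tr XL_iL_i^\dagger\leq2\log^+\sigma_1(L_i)\,.
\end{align}
By~\eqref{eq_moment}, $f_i$ is therefore well defined and bounded above. For random variables with an integrable upper bound, expectations are additive and Fubini's theorem holds, with the value $-\infty$ allowed.

If $L_i$ is invertible and $X$ is a density matrix we also use
\begin{align}
g_i(X):=\E\log\tr X(L_iL_i^\dagger)^{-1}\in(-\infty,\infty]\,,
\end{align}
which is well defined because $\tr X(L_iL_i^\dagger)^{-1}\geq\sigma_1(L_i)^{-2}$.

\subsection{Random unit vectors}
The following standard integral is not needed for Theorem~\ref{thm_main}. If $v$ is uniformly distributed on the unit sphere of $\C^d$ and $w$ is a fixed unit vector, then
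\begin{align} \label{eq_sphere}
\E\log|v^\dagger w|^2=-h_d\,, \qquad\text{where}\quad h_d:=\sum_{j=1}^{d-1}\frac1j\,.
\end{align}
Indeed, writing $v$ as a normalized complex Gaussian vector shows that $T:=|v^\dagger w|^2$ has the law of $\xi_1/(\xi_1+\ldots+\xi_d)$ for independent standard exponential variables $\xi_j$. For $0<t<1$ this gives $\PP(T>t)=\E\exp(-\frac{t}{1-t}\sum_{j\geq2}\xi_j)=(1-t)^{d-1}$, and hence
\begin{align}
-\E\log T=\int_0^1\PP(T\leq t)\,\frac{\di t}{t}=\int_0^1\sum_{j=1}^{d-1}(1-t)^{j-1}\,\di t=h_d\,.
\end{align}

\section{Main results and proofs} \label{sec_main}
The first theorem consists of~\eqref{eq_U} and the two corrected forms of~\eqref{eq_L}.

\begin{theorem} \label{thm_main}
Let $d,n\in\N$, and let $L_1,\ldots,L_n$ be independent, satisfy~\eqref{eq_moment}, and take values in a semigroup $\cS\subseteq\C^{d\times d}$. Then
\begin{align} \label{eq_UB}
2\gamma_{1,n}\leq\frac1n\,\E\log\tr L_1L_1^\dagger+\frac1n\sum_{i=2}^n\sup_{X\in\X_{\cS}}f_i(X)\,.
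\end{align}
If they take values in a group $\cG\leq\GL(d,\C)$, then also
\begin{align}
2\gamma_{1,n}&\geq\frac1n\sum_{i=1}^n\inf_{X\in\X_{\cG}}f_i(X)\,, \label{eq_LB1}\\
2\gamma_{d,n}&\geq-\frac1n\sum_{i=1}^n\sup_{X\in\X_{\cG^\dagger}}g_i(X)-\frac{\log d}{n}\,. \label{eq_LBd}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec_pfMain}. The second theorem, proved in Section~\ref{sec_pfRank1}, is the rank-one version.

\begin{theorem} \label{thm_rank1}
Let $d,n\in\N$, and let $L_1,\ldots,L_n$ be independent random matrices on $\C^{d\times d}$ that satisfy~\eqref{eq_moment}. Then
\begin{align} \label{eq_rank1}
\frac1n\sum_{i=1}^n\inf_{X\in\X'}f_i(X)\;\leq\;2\gamma_{1,n}\;\leq\;\frac1n\sum_{i=1}^n\sup_{X\in\X'}f_i(X)+\frac{h_d}{n}\,.
\end{align}
If the $L_i$ are invertible and their inverses satisfy~\eqref{eq_moment} as well, then
\begin{align} \label{eq_rank1d}
2\gamma_{d,n}\geq-\frac1n\sum_{i=1}^n\sup_{X\in\X'}g_i(X)-\frac{h_d}{n}\,.
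\end{align}
\end{theorem}

Example~\ref{ex_sharp} attains the upper bound in~\eqref{eq_rank1} for all $d$ and $n$. In the i.i.d.~case we obtain the following statement, which contains the upper bounds of~\cite[Corollaries~3.3 and~3.4]{SFR21}.

\begin{corollary} \label{cor_iid}
For an i.i.d.~sequence on a semigroup $\cS\subseteq\C^{d\times d}$ that satisfies~\eqref{eq_moment},
\begin{align}
2\gamma_1\leq\sup_{X\in\X_{\cS}}f_1(X) \qquad\text{and}\qquad \inf_{X\in\X'}f_1(X)\leq2\gamma_1\leq\sup_{X\in\X'}f_1(X)\,.
\end{align}
If the sequence takes values in a group $\cG\leq\GL(d,\C)$, then also
\begin{align}
2\gamma_1\geq\inf_{X\in\X_{\cG}}f_1(X) \qquad\text{and}\qquad 2\gamma_d\geq-\sup_{X\in\X_{\cG^\dagger}}g_1(X)\,.
\end{align}
\end{corollary}
\begin{proof}
Let $n\to\infty$ in the two theorems, using that $\E\log\tr L_1L_1^\dagger<\infty$.
\end{proof}

Finally, a correction of~\eqref{eq_L} is unavoidable.

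\begin{proposition} \label{prop_false}
\leavevmode
\begin{enumerate}
\item[(i)] There is an i.i.d.~sequence, uniform on four matrices in $\SL(2,\R)$, such that for all $n$ and all density matrices $X$,
\begin{align}
\gamma_{2,n}\leq0 \qquad\text{and}\qquad f_1(X)\geq\frac12\log\frac{41}{9}>\log2\,.
\end{align}
\item[(ii)] For every $d\geq2$ and $\eps\in(0,1)$ there is an i.i.d.~sequence with compact support in $\GL(d,\C)$ such that for all $n$ and all density matrices $X$,
\begin{align}
2\gamma_{d,n}\leq2\gamma_{2,n}\leq\log\eps \qquad\text{and}\qquad f_1(X)\geq-h_d\,.
\end{align}
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec_pfFalse}. Part~(i), and part~(ii) with $\log\eps<-h_d-\log d$, contradict~\eqref{eq_L} for every $n$ and every group that contains the matrices. They also contradict the lower bounds in~\cite[Corollaries~3.3 and~3.4]{SFR21}. Since $\eps$ is arbitrary, no error term that depends only on $d$ and $n$ can restore~\eqref{eq_L}. For the same reason, $\gamma_{1,n}$ cannot be replaced in~\eqref{eq_LB1} by any $\gamma_{k,n}$ with $k\geq2$.

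\subsection{Proof of Theorem~\ref{thm_main}} \label{sec_pfMain}

\begin{lemma}[Chain rule] \label{lem_chain}
Let $Y_0,L_1,\ldots,L_n$ be independent random matrices on $\C^{d\times d}$, where $Y_0$ is bounded and~\eqref{eq_moment} holds. With $Y_i:=Y_0L_1\cdots L_i$ we have
\begin{align} \label{eq_chain}
\E\log\norm{Y_n}^2=\E\log\norm{Y_0}^2+\sum_{i=1}^n\E f_i\big(X(Y_{i-1})\big)\,.
\end{align}
\end{lemma}
\begin{proof}
By cyclicity of the trace, $\norm{YL}^2=\norm{Y}^2\,\tr X(Y)LL^\dagger$ for all $Y$ and $L$, including $Y=0$. Hence
\begin{align}
\log\norm{Y_n}^2=\log\norm{Y_0}^2+\sum_{i=1}^n\log\tr X(Y_{i-1})L_iL_i^\dagger\,.
\end{align}
By~\eqref{eq_dominated} we may take expectations term by term. Since $Y_{i-1}$ and $L_i$ are independent, we may integrate the $i$-th summand over $L_i$ first, which gives $f_i(X(Y_{i-1}))$.
\end{proof}

Take $Y_0=\id$, so that $Y_i=P_i$. As $\log d+f_1(\id/d)=\E\log\tr L_1L_1^\dagger$, the lemma gives
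\begin{align} \label{eq_identityStart}
2n\gamma_{1,n}\leq\E\log\norm{P_n}^2=\E\log\tr L_1L_1^\dagger+\sum_{i=2}^n\E f_i\big(X(P_{i-1})\big)\,.
\end{align}
Since $P_{i-1}\in\cS$ for $i\geq2$, this proves~\eqref{eq_UB}.

In the group case $Y_0=\id$ lies in $\cG$ as well, so the lemma gives
\begin{align}
\log d+2n\gamma_{1,n}\geq\E\log\norm{P_n}^2\geq\log d+\sum_{i=1}^n\inf_{X\in\X_{\cG}}f_i(X)\,,
\end{align}
which is~\eqref{eq_LB1}.

For~\eqref{eq_LBd} consider the independent matrices $M_i:=(L_i^\dagger)^{-1}\in\cG^\dagger$. Because $M_1\cdots M_n=(P_n^\dagger)^{-1}$, we have
\begin{align} \label{eq_inverse}
\sigma_1(M_1\cdots M_n)=\frac{1}{\sigma_d(P_n)} \qquad\text{and}\qquad M_iM_i^\dagger=(L_iL_i^\dagger)^{-1}\,.
\end{align}
Note that $\id/d\in\X_{\cG^\dagger}$. If some $M_i$ violates~\eqref{eq_moment}, then $g_i(\id/d)=\infty$ and~\eqref{eq_LBd} is trivial. Otherwise~\eqref{eq_UB} applies to the $M_i$ and reads
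\begin{align}
-2n\gamma_{d,n}\leq\log d+g_1(\id/d)+\sum_{i=2}^n\sup_{X\in\X_{\cG^\dagger}}g_i(X)\,,
\end{align}
which implies~\eqref{eq_LBd}. \qed

\subsection{Proof of Theorem~\ref{thm_rank1}} \label{sec_pfRank1}
Take $Y_0=vv^\dagger$, where $v$ is a uniform unit vector independent of $L_1,\ldots,L_n$. If $A$ is a fixed matrix and $w$ is a unit left singular vector for $\sigma_1(A)$, then
\begin{align} \label{eq_sandwich}
|v^\dagger w|\,\sigma_1(A)\leq\norm{Y_0A}\leq\sigma_1(A)\,.
\end{align}
By~\eqref{eq_sphere} this gives $\E\log\norm{Y_0A}^2\geq2\log\sigma_1(A)-h_d$. We average over $A=P_n$ and apply Lemma~\ref{lem_chain} with $\norm{Y_0}=1$ to find
\begin{align}
2n\gamma_{1,n}-h_d\leq\E\log\norm{Y_n}^2=\sum_{i=1}^n\E f_i\big(X(Y_{i-1})\big)\leq\sum_{i=1}^n\sup_{X\in\X'}f_i(X)\,.
\end{align}
The last step holds because $Y_{i-1}$ has rank at most one, so that $X(Y_{i-1})\in\X'\cup\{0\}$, and because $f_i(0)=-\infty$. This is the upper bound in~\eqref{eq_rank1}. Applying it to the matrices $M_i$ of~\eqref{eq_inverse} gives~\eqref{eq_rank1d}.

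For the lower bound in~\eqref{eq_rank1} we may assume that all the infima are finite. If $Y_0,\ldots,Y_{m-1}$ are almost surely nonzero, then Lemma~\ref{lem_chain} for the first $m$ factors gives
\begin{align}
\E\log\norm{Y_m}^2\geq\sum_{i=1}^m\inf_{X\in\X'}f_i(X)>-\infty\,,
\end{align}
so $Y_m$ is almost surely nonzero too. By induction the inequality holds for $m=n$, and $\norm{Y_n}\leq\sigma_1(P_n)$ by~\eqref{eq_sandwich}. \qed

\subsection{Proof of Proposition~\ref{prop_false}} \label{sec_pfFalse}
(i) Let $L_i$ be uniform on the four matrices
\begin{align}
\begin{pmatrix}3&0\\0&\frac13\end{pmatrix},\qquad
\begin{pmatrix}\frac13&0\\0&3\end{pmatrix},\qquad
\frac13\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad
\frac13\begin{pmatrix}5&-4\\-4&5\end{pmatrix}.
\end{align}
They have determinant one, so $\sigma_2(P_n)\leq1$ and $\gamma_{2,n}\leq0$. Put $c=\frac{41}{9}$ and $s=\frac{40}{9}$, so that $c^2-s^2=1$. For a density matrix $X$ let $z=X_{11}-X_{22}$ and $x=2\,\mathrm{Re}\,X_{12}$. From $|X_{12}|^2\leq X_{11}X_{22}$ we get $x^2+z^2\leq1$. The four values of $\tr XL_1L_1^\dagger$ are $c\pm sz$ and $c\pm sx$. Therefore
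\begin{align}
\exp\big(4f_1(X)\big)=(c^2-s^2z^2)(c^2-s^2x^2)\geq c^4-c^2s^2(x^2+z^2)\geq c^2\,,
\end{align}
that is, $f_1(X)\geq\frac12\log c$.

(ii) Let $u_1,u_2,\ldots$ be independent uniform unit vectors in $\C^d$ and let
\begin{align} \label{eq_spiked}
L_i=u_iu_i^\dagger+\eps\,(\id-u_iu_i^\dagger)\,.
\end{align}
The product $\sigma_1\sigma_2$ is the operator norm of the second exterior power and is thus submultiplicative. Hence $\sigma_2(P_n)^2\leq\sigma_1(P_n)\sigma_2(P_n)\leq\eps^n$, which gives $2\gamma_{2,n}\leq\log\eps$. Now let $X=\sum_jp_jw_jw_j^\dagger$ be a spectral decomposition with all $p_j>0$. Using $L_1L_1^\dagger\geq u_1u_1^\dagger$, concavity of the logarithm, and~\eqref{eq_sphere}, we find
\begin{align}
f_1(X)\geq\E\log\sum_jp_j|u_1^\dagger w_j|^2\geq\sum_jp_j\,\E\log|u_1^\dagger w_j|^2=-h_d\,.
\end{align}
This completes the proof. \qed

\begin{remark}[The gap in the argument for~\eqref{eq_L}]
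The argument in~\cite[Section~3.1]{SFR21} amounts to using~\eqref{eq_chain} with $Y_0=\bar W$, a minimizer of $\norm{WP_n}/\norm{W}$ over $W\in\cG$. This matrix depends on all the factors. In general $Y_{i-1}$ is then not independent of $L_i$, and~\cite[Equation~(48)]{SFR21} does not follow. The argument does bound $\inf_W\E\log(\norm{WP_n}/\norm{W})$ from below, but $\gamma_{d,n}$ requires the infimum inside the expectation.
\end{remark}

\subsection{Comparison with existing results} \label{sec_comparison}
The closest earlier arguments are~\cite[Section~3.1]{SFR21} and~\cite[Lemmas~1 and~2]{PJ13}. Lemma~\ref{lem_chain} is their telescoping step, written as an identity with a random starting point. In this form it involves no conditional distributions and no quotients of successive norms, so it also covers products that vanish with positive probability. The other ingredients have the following origins.
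\begin{enumerate}
\item For i.i.d.~matrices from a finite family with an invariant cone, \cite[Lemma~2]{PJ13} places $\gamma_1$ between the smallest and the largest expected one-step growth. Inequalities~\eqref{eq_LB1} and~\eqref{eq_rank1} are of this type. The random direction in Section~\ref{sec_pfRank1} plays the role that an interior point of the cone plays there.
\item For i.i.d.~invertible matrices such that both $L_1$ and $L_1^{-1}$ satisfy~\eqref{eq_moment}, Furstenberg and Kifer~\cite{FK83} express $2\gamma_1$ as the supremum of the averages of $f_1$ over the stationary measures on projective space. In that setting the rank-one bounds of Corollary~\ref{cor_iid} also follow from their formula. Our proof uses no stationary measures and applies to finite products.
\item The comparison between the spherical average of $\log\norm{Av}$ and norms of $A$ is known. For real matrices see Rivin~\cite{Rivin04} and Kovalev~\cite[Section~4]{Kovalev26}.
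\item Passing to inverses is suggested in~\cite[Remark~3.8]{SFR21}, where an asymptotic bound like~\eqref{eq_LBd} appears with $\X_{\cG}$. We use $\X_{\cG^\dagger}$ because the matrices $(L_i^\dagger)^{-1}$ lie in $\cG^\dagger$.
\end{enumerate}
None of these results is used in the proofs above. We are not aware of an earlier counterexample to~\eqref{eq_L}.

\section{Examples} \label{sec_examples}

\begin{example}[The error term is optimal] \label{ex_sharp}
Take $\eps=0$ in~\eqref{eq_spiked}, so that $L_i=u_iu_i^\dagger$. By~\eqref{eq_sphere}, $f_i=-h_d$ on $\X'$. Moreover $\sigma_1(P_n)=\prod_{i=1}^{n-1}|u_i^\dagger u_{i+1}|$, which gives $2n\gamma_{1,n}=-(n-1)h_d$. The upper bound in~\eqref{eq_rank1} is thus an equality for all $d$ and $n$.
\end{example}

\begin{example}[Unitarily invariant matrices]
Let $L_i=U_i\diag(5,1)U_i^\dagger$ with independent Haar unitaries $U_i$. For every $X\in\X'$ we have $\tr XL_1L_1^\dagger=1+24T$ with $T$ uniform on $[0,1]$. Hence $f_1$ is constant on $\X'$, which is the mechanism behind Newman's exact formulas~\cite{Newman86}. Corollary~\ref{cor_iid} and $\det L_i=5$ give
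\begin{align}
\gamma_1=\frac12\int_0^1\log(1+24t)\,\di t=\frac{25}{24}\log5-\frac12\approx1.18
\qquad\text{and}\qquad
\gamma_2=\log5-\gamma_1\approx0.43\,.
\end{align}
The value of $\gamma_1$ agrees with~\cite[Example~4.5]{SFR21}, whereas the conclusion $\gamma_2=\gamma_1$ drawn there is incorrect. Since $\tr X(L_1L_1^\dagger)^{-1}=(1+24(1-T))/25$, we have $-g_1=\log25-2\gamma_1=2\gamma_2$ on $\X'$. The corrected bound~\eqref{eq_rank1d} is therefore asymptotically tight for this example.
\end{example}

\begin{example}[Transfer matrices]
For $\omega\in\{-1,1\}$ let
\begin{align}
A_\omega=\begin{pmatrix}\omega&-1\\1&0\end{pmatrix} \qquad\text{and}\qquad B_\omega=\begin{pmatrix}\omega&1\\1&0\end{pmatrix},
\end{align}
and let $L_i=A_{\omega_i}$ for independent uniform signs $\omega_i$. In~\cite[Example~4.2]{SFR21} the asymptotic form of~\eqref{eq_L} is used to deduce $\gamma_1\leq0.06$. However, $A_\omega A_{\omega'}=-B_\omega B_{-\omega'}$, so $\gamma_1$ equals the maximal exponent of the random Fibonacci matrices $B_{\omega_i}$. Viswanath~\cite{Viswanath00} showed that this exponent is $\log1.13198824\ldots\approx0.124$. This confirms the failure of~\eqref{eq_L} independently of Proposition~\ref{prop_false}.
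\end{example}

\end{document}
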